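# NON-NEGATIVE NEURAL NETWORKS AND LEAST SQUARE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency proof of the neural network least squares estimator for twice censored data approximates the regression function by one-hidden-layer networks that are non-negative on all of $\mathbb R^d$. We determine the cost of this constraint when the covariate is uniform on the unit ball, $d\ge2$. For $q_0(x)=1-|x|^2$, every non-negative network with $k$ neurons has $L_p$ error at least $k^{-(2+2/p)/(d-1)}$, up to a factor polynomial in $d$, whatever its weights and its locally bounded activation. For smooth squashing activations and $p<\infty$ this order is attained, although $2d$ unconstrained neurons approximate $q_0$ arbitrarily well. For $d\ge7$ and any squashing activation, the worst-case $L_2$ error of non-negative networks, over the functions of Barron's class that are non-negative on the ball, has exact order $k^{-3/(d-1)}$. Barron's dimension-free bound $k^{-1/2}$ is therefore lost.

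*Keywords.* Neural Networks, Non-negative Approximation, Ridge Functions, Regression Function, Least Squares Estimation, Curse of Dimensionality.

2020 Mathematics Subject Classification. Primary 41A29; Secondary 41A25, 62G08, 68T07.

## 1. Introduction

Networks with one hidden layer owe their place in nonparametric regression to two results. Cybenko (1989) [6] proved that they approximate every continuous function on a compact set. Barron (1993) [3] showed that, under a moment condition on the Fourier transform, $k$ neurons give an $L_2$ error of order $k^{-1/2}$ in every dimension. Sharp rates for such classes were later obtained by Siegel and Xu (2024) [23].

In survival analysis the response is non-negative and often censored. Weighted least squares was studied by Kohler et al. (2002) [14] under right censoring and by Kebabi et al. (2011) [13] under twice censoring. Idiou et al. (2025) [12] applied it to neural networks. Their error bound compares the regression function with networks that are non-negative at every point of $\mathbb R^d$, and not only on the support of the covariate. This is a natural requirement for a predicted lifetime, and it raises a question: how many neurons does it cost? The uniform approximation theorem of van Nuland (2024) [24] implies that non-negative networks are dense, but gives no rate. Mikulincer and Reichman (2022) [18] studied a different constraint, on the signs of the weights. We know of no earlier quantitative answer.

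Two families of lower bounds are close to this question. Oskolkov (1997) [19], Maiorov (1999) [17] and Konovalov et al. (2008) [15] showed that sums of $k$ ridge functions do no better than polynomials of degree about $k^{1/(d-1)}$ on classes of finite smoothness. These results say nothing about a quadratic, which is a sum of $d$ ridge functions. Eldan and Shamir (2016) [10], Daniely (2017) [8], Safran et al. (2019) [22] and Safran (2026) [21] exhibited functions that need exponentially many neurons in one hidden layer. In our problem the target is easy to approximate on the support, and only an inequality is imposed outside it, so these results do not apply either.

We show that, for a covariate uniform on the ball, this inequality alone brings back the curse of dimensionality. We find the exact exponent, with constants polynomial in $d$, and the lower bound needs no restriction on the weights. Its proof uses signed measures whose projections in $k$ given directions vanish, the "ghosts" of tomography (Louis (1981) [16]). We borrow the use of polynomials vanishing at the given directions from [19, 15], the Gegenbauer analysis on the ball from Petrushev (1998) [20], and the form of our inversion formula from Cormack (1963) [5]. The new step is to build ghosts of bounded mass that are positive outside the ball.

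We first present the classes of networks, then state and prove the results, and finally draw the consequences for least squares estimation.

## 2. Neural network space

Let $B$ be the closed unit ball of $\mathbb R^d$, $S$ its boundary and $\tau$ the uniform probability on $S$. Let $\lambda$ be Lebesgue measure divided by the volume of $B$. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

For an activation $\sigma$, let $\mathcal L_k$ be the class of networks

$$g(x)=\zeta_0+\sum_{i=1}^k\zeta_i\,\sigma(\varpi_i\cdot x+\nu_i),\qquad \varpi_i\in\mathbb R^d,\quad \zeta_i,\nu_i\in\mathbb R, \tag{2.1}$$

with no bound on the weights. We speak of a *threshold network* when $\sigma=1_{[0,\infty)}$. Let $\mathcal R_k$ be the class of ridge sums $\sum_{i=1}^k\phi_i(w_i\cdot x)$, where $w_i\in S$ and the $\phi_i$ are Borel functions, bounded on bounded intervals. We denote by $\mathcal L_k^+$ and $\mathcal R_k^+$ the members of these classes that are non-negative on $\mathbb R^d$.

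Let $\wp$ be the law of the covariate $X$ and $q(x)=E(Y\mid X=x)$. Inequality (3.3) of [12] bounds the error of the estimator by a stochastic term plus

$$\inf_{g\in\psi_n^*\pounds_n}\int(g-q)^2\,d\wp . \tag{2.2}$$

Here $\pounds_n$ is a class of networks with $k_n$ neurons whose output weights are constrained by a bound $Ł_n$, and $\psi_n^*\pounds_n$ consists of its members with values in $[0,Ł_n]$ on all of $\mathbb R^d$. In particular $\psi_n^*\pounds_n\subset\mathcal L_{k_n}^+$.

We use the following assumptions.

- **H1**: $d\ge2$ and $\wp$ is the uniform law on $B$.
- **H2**: $\sigma$ is Borel and bounded on bounded intervals.
- **H3**: $\sigma$ is a squasher, that is, non-decreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$.
- **H4**: $\sigma$ is $C^2$ near some point $t_0$ with $\sigma''(t_0)\ne0$.

Under H2 we have $\mathcal L_k\subset\mathcal R_k$. The logistic, arctangent and Gaussian squashers satisfy H2–H4. We write $\|\cdot\|_p$ for the norm of $L_p(\wp)$ and put

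$$E_p(q,\mathcal F)=\inf_{g\in\mathcal F}\|g-q\|_p,\qquad \alpha_p=\frac{2+2/p}{d-1},\qquad q_0(x)=1-|x|^2 .$$

Barron's class $\mathcal B$ consists of the real functions $q(x)=\int e^{i\xi\cdot x}F(d\xi)$ with $\int(1+|\xi|)\,|F|(d\xi)\le1$. Let $\mathcal B^+$ be the set of its members that are non-negative on $B$. Under H1 and H3, Theorem 1 of [3] gives

$$E_2(q,\mathcal L_k)\le 2k^{-1/2},\qquad q\in\mathcal B. \tag{2.3}$$

Two elementary facts will be needed. Let $\gamma(t)$ be the $\tau$-measure of a cap of angular radius $t$. Since $\sin(s\varphi)\le s\sin\varphi$ when $s\ge1$ and $0\le s\varphi\le\pi$,

$$\gamma(st)\le s^{d-1}\gamma(t),\qquad s\ge1,\ st\le\pi. \tag{2.4}$$

Next, for $n\ge2$ the Fejér kernel satisfies

$$F_n(\varphi):=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2=\prod_{j=1}^{n-1}\Big(1-\frac{\sin^2\varphi}{\sin^2(j\pi/n)}\Big)\le\frac1{1+n^2\sin^2\varphi/\pi^2}. \tag{2.5}$$

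The inequality follows from $n^2\csc^2(n\varphi)=\sum_{j=0}^{n-1}\csc^2(\varphi+j\pi/n)$, because for some $j\neq0$ the point $\varphi+j\pi/n$ lies within $\pi/n$ of $\pi\mathbb Z$.

## 3. Results on the Approximation of the Regression Function by Non-negative Networks

**Theorem 3.1.** *Assume H1, and let $k\ge1$ and $1\le p\le\infty$. Every $g\in\mathcal R_k$ that is non-negative on $2B$ satisfies*

$$\|g-q_0\|_p\ge c\,d^{-10-8/p}\,k^{-\alpha_p}. \tag{3.1}$$

*If in addition H3 and H4 hold and $p<\infty$, then*

$$E_p(q_0,\mathcal L_k^+)\le C d^3k^{-\alpha_p},\qquad\text{whereas}\qquad E_p(q_0,\mathcal L_{2d})=0 .$$

**Theorem 3.2.** *Assume H1, H3 and $d\ge7$. For every $k\ge1$,*

$$c\,d^{-15}k^{-3/(d-1)}\le\sup_{q\in\mathcal B^+}E_2(q,\mathcal L_k^+)\le Cd^3k^{-3/(d-1)} .$$

The same obstruction affects every smooth function that vanishes to first order on a piece of the boundary.

**Theorem 3.3.** *Assume H1 and fix $d$ and $1\le p\le\infty$. Let $q\in C^2(\mathbb R^d)$ vanish on a neighbourhood in $S$ of a point $u_0\in S$, with $u_0\cdot\nabla q(u_0)<0$. Then*

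$$\liminf_{k\to\infty}k^{\alpha_p}E_p(q,\mathcal R_k^+)>0 .$$

*If moreover $q\in C^\infty(\mathbb R^d)$, $q\ge0$ on $B$, $d\ge7$ and H3 holds, then $E_2(q,\mathcal L_k^+)$ has exact order $k^{-3/(d-1)}$.*

### 3.1. Signed measures that are positive outside the ball

All the lower bounds come from the following proposition.

**Proposition 3.4.** *Let $d\ge2$, let $D\ge2$ be even, and put $N_D=\binom{D+d-1}{d-1}$ and $\delta=(820\,d^3D)^{-2}$. For any $w_1,\dots,w_k\in S$ there are a closed set $G\subset S$ with $\tau(S\setminus G)\le 4k/(3N_D)$ and a measurable family of signed measures $\mu_u$, $u\in G$, carried by $(1+\delta)B$, with the following properties.*

*(i) $\mu_u$ annihilates the polynomials of degree at most $D$ and the ridge sums with directions $w_1,\dots,w_k$.*

*(ii) The restriction of $\mu_u$ to $\{|x|>1\}$ is non-negative, is carried by $\{|x-u|\le1/D\}$, and satisfies*

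$$\int_{|x|>1}(|x|^2-1)\,d\mu_u\ge c\,\delta/d^2 .$$

*(iii) $|\mu_u|(\mathbb R^d)\le C$ and $\int_G|\mu_u|\,\tau(du)\le (C/\delta)\,\lambda$.*

*Proof.* Put

$$\theta=\frac1{4D},\qquad \gamma=\gamma(\theta),\qquad M=41d^2D,\qquad H=2M^2,\qquad \nu=\frac{d-1}2,$$

so that $\delta=(20dM)^{-2}$. We write $\angle$ for the angle between two unit vectors.

**Step 1: the angular profile.** The restrictions to $S$ of the homogeneous polynomials of degree $D$ form a rotation invariant subspace of $L_2(\tau)$ of dimension $N_D$. Its reproducing kernel therefore equals $N_D$ on the diagonal. Let $K$ be the reproducing kernel of the subspace of those that vanish at $w_1,\dots,w_k$. Then

$$K(w,w)\le N_D,\qquad \int K(w,w)\,\tau(dw)\ge N_D-k .$$

Hence $G=\{u:K(u,u)\ge N_D/4\}$ satisfies $\tau(S\setminus G)\le4k/(3N_D)$.

For $u\in G$, the even polynomial $P_u=K(u,\cdot)/K(u,u)$ vanishes at every $w_i$ and equals $1$ at $u$. The Cauchy–Schwarz inequality gives $|P_u|\le2$ on $S$. By Bernstein's inequality on great circles, $P_u(w)\ge1-2D\theta=1/2$ when $\angle(w,u)\le\theta$.

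We now localize $P_u$. Let $n=40dD$, so that $\theta/d=10/n$. Let $J$ be the even polynomial such that $J(\cos\varphi)$ is proportional to $F_n(\varphi)^d$ and $\int J(v\cdot w)\,\tau(dv)=1$ for $w\in S$. From $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$ we get

$$\int_0^{1/n}F_n^d\sin^{d-2}\varphi\,d\varphi\ge\Big(\frac2\pi\Big)^{3d}\frac{n^{1-d}}{d-1},\qquad \int_{10/n}^{\pi/2}F_n^d\sin^{d-2}\varphi\,d\varphi\le\Big(\frac\pi2\Big)^{2d}\frac{n^{1-d}}{(d+1)10^{d+1}} .$$

The second bound is smaller than the first, since $(\pi/2)^5<10$. So at least half of the mass of $J(v\cdot w)\,\tau(dv)$ lies within angle $\theta/d$ of $\pm w$. Define

$$\Phi_u(w)=\int_{|v\cdot u|\ge\cos(\theta+\theta/d)}J(v\cdot w)\,\tau(dv).$$

On $S$ this even polynomial depends only on $u\cdot w$ and takes values in $[0,1]$. It is at least $1/2$ when $\angle(w,u)\le\theta$, and $\int\Phi_u\,d\tau\le6\gamma$ by (2.4). Thus $a_u=P_u\Phi_u$ is an even polynomial of degree at most $D+2d(n-1)\le2M$, and

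$$a_u(w_i)=0,\qquad |a_u|\le2\Phi_u\le 2\ \text{ on }S,\qquad a_u(w)\ge\tfrac14\ \text{ if }\angle(w,u)\le\theta. \tag{3.2}$$

**Step 2: the radial profile.** We construct a bounded function $b$ on $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $(1-\delta,1]$, such that

$$\int_0^1b(v)v^j\,dv=0\quad(0\le j\le M),\qquad \int_0^1|b(v)|\big(1+2H(1-v)\big)^d\,dv\le4\delta. \tag{3.3}$$

Define a polynomial $U$ by $U(y)=F_{4M}(\varphi)^d$, where $4y=\sin^2\varphi$. By (2.5), $U\ge1$ on $(-\infty,0]$ and $0\le U(y)\le(1+2Hy)^{-d}$ on $[0,1/4]$.

Let $N=5dM$, and let $l_0,\dots,l_N$ be the Lagrange basis for the nodes $y_i=(1-\cos(i\pi/N))/8$. The signs of the $l_i(-\delta)$ alternate. Hence, with $T_N$ the Chebyshev polynomial,

$$\sum_i|l_i(-\delta)|=T_N(1+8\delta)\le\cosh(4N\sqrt\delta)=\cosh1<2 .$$

If $\deg Q\le M$, then $\deg(QU)\le N$. Interpolating $QU$ gives

$$Q(-\delta)=\sum_ic_iQ(y_i),\qquad c_i=\frac{l_i(-\delta)U(y_i)}{U(-\delta)},\qquad \sum_i|c_i|(1+2Hy_i)^d\le2 .$$

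Put

$$b(1-y)=1_{[0,\delta)}(y)-\sum_ic_i\,1_{[y_i+\delta,\ y_i+2\delta)}(y).$$

Apply the interpolation rule to $Q(t+\delta+\cdot)$ and integrate over $t\in[0,\delta]$. This shows that the moments in (3.3) vanish. The weighted integral is at most $3\delta(1+4H\delta)^d\le4\delta$, because $4H\delta=1/(50d^2)$.

**Step 3: the projections vanish.** Let $a$ be an even polynomial of degree at most $2M$. For $\omega\in S$ and $z\in[0,1]$, let $A_\omega(z)$ be the mean of $a$ over $\{w\in S:w\cdot\omega=\sqrt{1-z}\}$. Then $A_\omega$ is a polynomial of degree at most $M$, and $A_\omega(0)=a(\omega)$.

Write $(\nu)_j=\Gamma(\nu+j)/\Gamma(\nu)$, and define a linear map on polynomials by $Tz^j=\frac{(\nu)_j}{j!}z^j$. For $0<\varrho\le1$ put

$$\Lambda_\varrho(A)=A(0)\,b(\varrho)+\frac1\varrho\int_0^\varrho b(v)\,(TA)'(1-v/\varrho)\,dv .$$

We claim that

$$\int_0^1\!\!\int_Sf(\sqrt\varrho\,\omega)\,\Lambda_\varrho(A_\omega)\,\tau(d\omega)\,d\varrho=0 \tag{3.4}$$

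if $f$ is a polynomial of degree at most $2M$, and also if $f(x)=\phi(w'\cdot x)$ with $\phi$ bounded on $[-1,1]$, $w'\in S$ and $a(w')=0$.

The left side of (3.4) is continuous in $b\in L_1[1/2,1]$. We may therefore assume that $b\in C_c^\infty(1/2,1)$, with the same vanishing moments: approximate $b$, then correct the moments with $M+1$ fixed smooth functions.

Let $I^s\beta(\varrho)=\Gamma(s)^{-1}\int_0^\varrho(\varrho-v)^{s-1}\beta(v)\,dv$ be the fractional integral, with $I^0$ the identity. The continuous function $\beta=I^{\lceil\nu\rceil-\nu}b^{(\lceil\nu\rceil)}$ satisfies $I^\nu\beta=b$. Put

$$h(t)=|t|\,\beta(t^2),\qquad \Psi(x)=\int_Sa(w)\,h(w\cdot x)\,\tau(dw).$$

Under $\tau$, the variable $t=w\cdot\omega$ has density $c_d(1-t^2)^{\nu-1}$. The substitution $v=\varrho t^2$ gives

$$\Psi(\sqrt\varrho\,\omega)=\frac{c_d}{\sqrt\varrho}\int_0^\varrho A_\omega(1-v/\varrho)\,(1-v/\varrho)^{\nu-1}\beta(v)\,dv .$$

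If $A_\omega(z)$ is replaced by $z^j$, the right side equals

$$c_d\Gamma(\nu)\,\varrho^{1-d/2}\,(\nu)_j\,\varrho^{-j}I^jb(\varrho)=c_d\Gamma(\nu)\,\varrho^{1-d/2}\Lambda_\varrho(z^j).$$

By linearity, $\Psi(\sqrt\varrho\,\omega)=c_d\Gamma(\nu)\varrho^{1-d/2}\Lambda_\varrho(A_\omega)$. In these coordinates $\lambda=\frac d2\varrho^{d/2-1}d\varrho\,d\tau$, so (3.4) says that $\int_B f\Psi\,d\lambda=0$.

If $x$ is uniform on $B$, then $w\cdot x$ has density proportional to $(1-t^2)^\nu$. The orthogonal polynomials for this weight are the Gegenbauer polynomials $C_m=C_m^{d/2}$. The function $h$ is even, and for $0\le j\le M$,

$$\int_{-1}^1h(t)(1-t^2)^{\nu+j}dt=\Gamma(\nu+j+1)\,I^{j+1}b(1)=0 .$$

So the $L_2$ expansion of $h$ contains only the $C_m$ with $m$ even and $m>2M$. By Minkowski's inequality it suffices to treat

$$\Psi_m(x)=\int_Sa(w)\,C_m(w\cdot x)\,\tau(dw)$$

for such $m$.

The uniform law on $B$ is the projection of the uniform law on the unit sphere of $\mathbb R^{d+2}$, and on that sphere $C_m(w\cdot x)$ is a spherical harmonic of degree $m$. Hence $\Psi_m$ is orthogonal on $B$ to the polynomials of degree less than $m$. Moreover, the Funk–Hecke formula [7, Ch. 1] gives a number $\kappa_m(\phi)$ such that

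$$\int_B C_m(w\cdot x)\,\phi(w'\cdot x)\,d\lambda=\kappa_m(\phi)\,C_m(w\cdot w').$$

It follows that $\int_B\Psi_m\,\phi(w'\cdot x)\,d\lambda=\kappa_m(\phi)\Psi_m(w')$.

It remains to compute $\Psi_m(w')$. Let $\mathcal Z_l$ be the reproducing kernel of the spherical harmonics of degree $l$ on $S$. Compare the generating function and the Poisson kernel:

$$\sum_mC_m(t)s^m=(1-2st+s^2)^{-d/2},\qquad \sum_l\mathcal Z_l(t)s^l=(1-s^2)(1-2st+s^2)^{-d/2}.$$

They give $C_m=\mathcal Z_m+\mathcal Z_{m-2}+\dots+\mathcal Z_0$. This kernel reproduces the even polynomials of degree at most $m$, so $\Psi_m(w')=a(w')=0$. This proves (3.4).

**Step 4: sign and size.** Let $\deg A\le M$, and let $\|A\|$ be the maximum of $|A|$ on $[0,1]$. Let $V$ have the Beta$(\nu,d-\nu)$ law, so that $EV^j=(\nu)_j/(d)_j$. Checking on monomials, and then using Leibniz's rule, we obtain

$$(TA)'(z)=E\big[V\tilde A(Vz)\big],\qquad \tilde A=\frac{(z^{d-1}A)^{(d)}}{(d-1)!}=\sum_{i=1}^d\binom di\frac{z^{i-1}}{(i-1)!}A^{(i)} .$$

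Markov's inequality for polynomials gives $\|A^{(i)}\|\le H^i\|A\|$, and $\binom di\le d\binom{d-1}{i-1}$. Therefore

$$|(TA)'(z)|\le dH(1+Hz)^{d-1}\|A\|,\qquad 0\le z\le1. \tag{3.5}$$

For $\varrho>1-\delta$, the bounds (3.3) and (3.5) and the inequality $1-v/\varrho\le1-v$ give

$$|\Lambda_\varrho(A)-A(0)|\le8dH\delta\|A\|=\frac{\|A\|}{25d}.$$

Write $A_{u,\omega}$ for the means of $a_u$. Then $\|A_{u,\omega}\|\le2$, and (3.2) yields

$$\Lambda_\varrho(A_{u,\omega})\ge\tfrac18\qquad\text{if }1-\varrho<\delta\text{ and }\angle(\omega,u)\le\theta. \tag{3.6}$$

For every $\varrho$, (3.5) gives $|\Lambda_\varrho(A)|\le\Theta(\varrho)\|A\|$, where

$$\Theta(\varrho)=|b(\varrho)|+\frac{dH}\varrho\int_0^\varrho|b(v)|\big(1+H(1-v/\varrho)\big)^{d-1}dv .$$

For fixed $v\ge1/2$, substitute $z=1-v/\varrho$, so that $d\varrho/\varrho\le2\,dz$. Since $v^{-1/2}(1+H(1-v))\le1+2H(1-v)$ on $[1/2,1]$,

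$$\int_0^1\varrho^{-d/2}\Theta(\varrho)\,d\varrho\le\int_0^1|b(v)|\,v^{-d/2}\Big[1+2\big(1+H(1-v)\big)^d\Big]dv\le12\delta. \tag{3.7}$$

Let $\Xi$ be the supremum of $|\Lambda_\varrho(A_\omega)|$ over all even polynomials $a$ of degree at most $2M$ with $|a|\le2\Phi_u$ on $S$. It is a supremum over a countable dense family, hence measurable. By symmetry it has the form $\Xi(\varrho,u\cdot\omega)$, and it dominates $|\Lambda_\varrho(A_{u,\omega})|$.

By the Hahn–Banach and Riesz theorems, $\Lambda_\varrho$ is integration against a measure on $[0,1]$ of total variation at most $\Theta(\varrho)$. For each $z$, $|A_\omega(z)|$ is at most twice the corresponding mean of $\Phi_u$. The integral of that mean over $\omega$ is $\int\Phi_u\,d\tau\le6\gamma$. Hence

$$\int_S\Xi(\varrho,u\cdot\omega)\,\tau(d\omega)\le12\gamma\,\Theta(\varrho). \tag{3.8}$$

**Step 5: moving the positive part outside the ball.** Put

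$$\kappa=\delta/\theta^2,\qquad \eta=\delta/(50d),\qquad R_0^2=1+2\kappa\cos\theta+\kappa^2 .$$

Note that $d\kappa$ and $d\eta$ are smaller than $10^{-4}$. Let $s$ be uniform on $[(1-\eta)/R_0,\,1/R_0]$, and define

$$\int f\,d\mu_u=\frac1{\gamma\delta}\,E\int_0^1\!\!\int_Sf\big(s(\sqrt\varrho\,\omega+\kappa u)\big)\,\Lambda_\varrho(A_{u,\omega})\,\tau(d\omega)\,d\varrho .$$

Translations and dilations preserve degrees and ridge directions, so (i) follows from (3.2) and (3.4).

For (ii), write $y=\sqrt\varrho\,\omega$ and $x=s(y+\kappa u)$. Then

$$|y+\kappa u|^2-R_0^2=2\kappa(y\cdot u-\cos\theta)-(1-\varrho). \tag{3.9}$$

The right side is at most $\kappa\theta^2=\delta$, so $|x|\le1+\delta$. If $|x|>1$, it is positive. This forces $y\cdot u>\cos\theta$ and $1-\varrho<\delta$, so (3.6) applies, and $\mu_u$ is non-negative outside $B$. In that case we also have

$$|x-u|\le|y-u|+|s(1+\kappa)-1|\le\theta+\delta\le1/D .$$

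Suppose now that $1-\varrho\le\eta$ and $\angle(\omega,u)\le\theta(1-1/d)$. Then $\omega\cdot u-\cos\theta\ge\theta^2/(5d)$, so (3.9) is at least $20\eta-(1+2\kappa)\eta\ge18\eta$. Since $R_0^2\le2$, we get

$$|x|^2\ge(1-\eta)^2(1+9\eta)\ge1+\eta .$$

By (2.4), these pairs $(\varrho,\omega)$ have measure at least $\eta\gamma/3$. Consequently

$$\int_{|x|>1}(|x|^2-1)\,d\mu_u\ge\frac{\eta^2}{24\,\delta}=\frac{c\,\delta}{d^2}.$$

For (iii), the bound $|\mu_u|(\mathbb R^d)\le144$ follows from (3.7) and (3.8). To bound the average, replace $|\Lambda_\varrho(A_{u,\omega})|$ by $\Xi(\varrho,u\cdot\omega)$ and integrate $u$ over all of $S$. Only $\varrho\ge1/2$ contributes.

Given $\varrho$ and $u\cdot\omega$, the point $x$ has a rotation invariant law. Its norm is uniform on $[(1-\eta)R,R]$, for some $R\ge\sqrt\varrho\,(1-2\kappa)/(1+\kappa)$. Its density with respect to $\lambda$ is therefore at most

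$$\frac1{d\eta(1-\eta)^{d-1}R^d}\le\frac C\delta\,\varrho^{-d/2}.$$

By (3.7) and (3.8), the density of $\int_G|\mu_u|\,\tau(du)$ is at most

$$\frac1{\gamma\delta}\cdot\frac C\delta\cdot12\gamma\cdot12\delta,$$

which proves (iii). □

### 3.2. Making a network non-negative

The upper bounds come from the classical approximation of the ball by polytopes (Dudley (1974) [9]), together with a correction near the boundary.

**Lemma 3.5.** *Assume H1. There is an absolute constant $C_0\ge1$ with the following property. Let $j\ge C_0^{d-1}$ be an integer and let $1\le p<\infty$. Let $q$ be $\ell$-Lipschitz on $2B$ and non-negative on $B$. Let $f$ be a bounded Borel function on $\mathbb R^d$ with $|f-q|\le\varepsilon$ on $2B$. Then there is a threshold network $h$ with at most $2j$ neurons such that*

$$f+h\ge0\ \text{ on }\mathbb R^d,\qquad \|f+h-q\|_p\le2\varepsilon+Cd^3\ell\,j^{-\alpha_p}.$$

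*Proof.* For every acute angle $\varphi$, the sphere $S$ can be covered by caps of radius $\varphi$ in such a way that no point is covered more than $m\le Cd\log d$ times. For $d\ge4$ this is the theorem of Böröczky and Wintsche (2003) [4]. For $d\le3$ one can take a maximal $\varphi$-separated set of centres.

By (2.4), the number of caps is at most $m/\gamma(\varphi)\le2m(\pi/2\varphi)^{d-1}\le(C_0/\varphi)^{d-1}$. Take $\varphi=C_0j^{-1/(d-1)}\le1$, so that there are at most $j$ centres $w_i$. With $\Omega=\sup|f|$, put

$$h(x)=\varepsilon+\sum_i\Big(\ell\varphi^2\,1_{\{w_i\cdot x\ge\cos\varphi\}}+\Omega\,1_{\{w_i\cdot x\ge1\}}\Big).$$

Every $x$ satisfies $w_i\cdot x\ge|x|\cos\varphi$ for some $i$, and $1/\cos\varphi\le1+\varphi^2\le2$. There are three cases.

- If $|x|\le1$, then $f+\varepsilon\ge q\ge0$.
- If $1<|x|\le1/\cos\varphi$, then $f+\varepsilon\ge q\ge-\ell\varphi^2$, and a neuron of the first kind is active.
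- If $|x|>1/\cos\varphi$, a neuron of the second kind is active.

Thus $f+h\ge0$ everywhere. Almost everywhere on $B$,

$$0\le f+h-q\le2\varepsilon+m\ell\varphi^2\,1_{\{|x|\ge\cos\varphi\}} .$$

Since $\wp(|x|\ge\cos\varphi)\le d\varphi^2$, the bound follows. □

Under H3, threshold neurons can be replaced by $\sigma$-neurons without losing non-negativity. Indeed, the function $\sigma(tz+\sqrt t)/\sigma(\sqrt t)$ dominates $1_{\{z\ge0\}}$ and converges to it boundedly as $t\to\infty$. A neuron with coefficient $\zeta<0$ is first replaced by $\zeta+|\zeta|1_{\{-z\ge0\}}$, which dominates it and differs from it only at $z=0$. (A neuron with zero inner weight is absorbed in the constant.) Hence

$$\text{every threshold network with }j\text{ neurons is an }L_p(\wp)\text{ limit of larger functions in }\mathcal L_j,\quad p<\infty. \tag{3.10}$$

### 3.3. Proofs of the theorems

*Proof of Theorem 3.1.* Let $D\ge2$ be the least even integer with $N_D\ge2k$. Since $N_D\ge(D/d)^{d-1}$, we have $D\le3dk^{1/(d-1)}$, and so $\delta\ge cd^{-8}k^{-2/(d-1)}$.

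Apply Proposition 3.4 to the directions of $g$. Then $\tau(G)\ge1/3$, and $\int(g-q_0)\,d\mu_u=0$ by (i). On $2B\setminus B$ we have $g-q_0\ge|x|^2-1$. By (ii),

$$\int_B|g-q_0|\,d|\mu_u|\ge\int_{|x|>1}(g-q_0)\,d\mu_u\ge c\,\delta/d^2,\qquad u\in G. \tag{3.11}$$

Let $W$ be the density on $B$ of $\int_G|\mu_u|\,\tau(du)$ with respect to $\wp$. By (iii), $\|W\|_1\le C$ and $\|W\|_\infty\le C/\delta$. Hence $\|W\|_{p'}\le C\delta^{-1/p}$, where $p'$ is conjugate to $p$. Integrating (3.11) over $G$ and using Hölder's inequality, we obtain

$$\|g-q_0\|_p\ge c\,d^{-2}\delta^{1+1/p},$$

which gives (3.1).

Now assume H3 and H4. As $t\to0$,

$$\frac{\sigma(t_0+tz)+\sigma(t_0-tz)-2\sigma(t_0)}{t^2\sigma''(t_0)}\to z^2$$

uniformly on $[-2,2]$. So $q_0$ is a uniform limit on $2B$ of bounded functions $f\in\mathcal L_{2d}$, and $E_p(q_0,\mathcal L_{2d})=0$.

If $k\le(8C_0)^{d-1}$, then $k^{-\alpha_p}\ge c$, and the zero network gives the upper bound. Otherwise $j=\lfloor k/4\rfloor$ satisfies $j\ge k/8\ge C_0^{d-1}$ and $2d+2j\le k$. Apply Lemma 3.5 with $\ell=4$, use (3.10) for $h$, and let $\varepsilon\to0$. □

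*Proof of Theorem 3.2.* Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $z^2$ on $[-1,1]$. For a suitable $C$, the function $(1-\sum_i\chi(x_i))/(Cd)$ belongs to $\mathcal B^+$ and equals $q_0/(Cd)$ on $B$. The lower bound thus follows from (3.1) with $p=2$.

For the upper bound we may again assume that $k>(8C_0)^{d-1}$ and put $j=\lfloor k/4\rfloor$. A function $q\in\mathcal B^+$ is $1$-Lipschitz and can be written as $\int\cos(\xi\cdot x+\vartheta(\xi))\,|F|(d\xi)$. For $|x|\le2$,

$$\cos(\xi\cdot x+\vartheta)=\cos(\vartheta-2|\xi|)-\int_{-2|\xi|}^{2|\xi|}\sin(t+\vartheta)\,1_{\{\xi\cdot x\ge t\}}\,dt .$$

On $2B$, then, $q$ is a constant plus a signed mixture of indicators of half-spaces, of total mass at most $4$.

As in Barron (1992) [2], draw $j$ half-spaces independently from this mixture. The sets $\{(\xi,t):\xi\cdot x\ge t\}$, indexed by $x$, form a class of Vapnik–Chervonenkis dimension at most $d+1$. The expected uniform deviation of the sample mean is therefore at most $C\sqrt{d/j}$. This yields a threshold network $f$ with $j$ neurons and $|f-q|\le C\sqrt{d/j}$ on $2B$.

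Lemma 3.5 and (3.10), applied to $f+h$, now give

$$E_2(q,\mathcal L_k^+)\le C\sqrt{d/k}+Cd^3k^{-3/(d-1)} .$$

For $d\ge7$ we have $3/(d-1)\le1/2$, and the result follows. □

*Proof of Theorem 3.3.* Integrating $\nabla q$ along rays, we find $r,r'>0$ such that

$$q(x)\le-r'(|x|^2-1)\qquad\text{whenever }|x|\ge1\text{ and }|x-u_0|\le2r .$$

Let $S_0=\{u\in S:|u-u_0|\le r\}$, and let $D\ge2$ be the least even integer with $N_D\ge4k/\tau(S_0)$. Then $D$ has order $k^{1/(d-1)}$. For any $g\in\mathcal R_k^+$, the set $G$ of Proposition 3.4 satisfies $\tau(G\cap S_0)\ge2\tau(S_0)/3$.

By the multivariate Jackson theorem [1], a $C^2$ function is approximated on $2B$ by polynomials of degree $D$ with uniform error $o(D^{-2})$. Hence (i) and (iii) give $\int(g-q)\,d\mu_u=o(\delta)$, uniformly in $g$ and $u$. For large $k$ we have $1/D\le r$, so by (ii),

$$\int_B|g-q|\,d|\mu_u|\ge c\,r'\delta/d^2-o(\delta),\qquad u\in G\cap S_0 .$$

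Integrating over $G\cap S_0$ and applying Hölder's inequality as before proves the first assertion.

If $q$ is $C^\infty$ and non-negative on $B$, it agrees on $B$ with a multiple of an element of $\mathcal B^+$, as one sees by multiplying it by a smooth cut-off. Theorem 3.2 then gives the matching upper bound. □

## 4. Comparative study

### 4.1. Results

Table 1 compares the squared $L_2$ errors of three classes under H1 and H3. Its entries come from (2.3) and Theorems 3.1 and 3.2; no simulation is involved. The symbol $\asymp$ hides factors polynomial in $d$.

TABLE 1. Best squared error with $k$ neurons

| Class | $q=q_0$, under H4 | Worst $q\in\mathcal B^+$, $d\ge7$ |
|---|---|---|
| Unconstrained networks $\mathcal L_k$ | $0$ for $k\ge2d$ | $\le4/k$ |
| Truncated networks $\max(0,g)$, $g\in\mathcal L_k$ | $0$ for $k\ge2d$ | $\le4/k$ |
| Non-negative networks $\mathcal L_k^+$ | $\asymp k^{-6/(d-1)}$ | $\asymp k^{-6/(d-1)}$ |

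Since (3.1) holds for each individual network, it applies to estimators as well.

**Corollary 4.1.** *Assume H1 and H2, and let the regression function be $q_0$. Every estimator $\hat q_n$ with values in $\mathcal L_{k_n}^+$ satisfies, for every sample, censored or not,*

$$\int(\hat q_n-q_0)^2\,d\wp\ge c\,d^{-28}\,k_n^{-6/(d-1)} .$$

*The approximation term (2.2) satisfies the same bound, whatever the value of $Ł_n$.*

The networks built in the proof of Theorem 3.2 have $\sum_i|\zeta_i|\le Ck$. Under the assumptions of that theorem, the supremum of (2.2) over $\mathcal B^+$ therefore has exact order $k_n^{-6/(d-1)}$ as soon as $Ł_n\ge Ck_n$.

### 4.2. Interpretation and conclusion

The growth condition of [12] forces $k_n\le n$ for large $n$. Even for the quadratic $q_0$, an error bound containing (2.2) can thus never be of smaller order than $n^{-6/(d-1)}$.

This limits the bound, and it limits estimators that are themselves non-negative networks. It does not limit the estimator of [12], which is truncated after fitting. Truncation to $[0,Ł_n]$ does not increase the weighted empirical risk, since the uncensored responses lie in that interval. The usual argument [11, Ch. 10] therefore allows the infimum in (2.2) to run over all of $\pounds_n$, provided the stochastic term covers both $\pounds_n$ and its truncation. Table 1 shows that truncation and the constraint of non-negativity are far from interchangeable.

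The loss comes from the curvature of the support together with the vanishing of $q$ on its boundary. If the support is a cube, $2d$ threshold neurons of the second kind in Lemma 3.5, one for each face, make any bounded uniform approximation non-negative at the cost of doubling its error. If $q$ is Lipschitz and strictly positive on $B$, the neurons of the first kind are not needed, and the number of the others does not grow with the accuracy. We have not optimized the powers of $d$, and we have not determined the rate over $\mathcal B^+$ for $d\le6$.

In conclusion, on the ball in dimension $d\ge7$, requiring a one-hidden-layer squashing network to be non-negative everywhere replaces Barron's bound $k^{-1/2}$ by the exact rate $k^{-3/(d-1)}$. No choice of weights, and no other locally bounded activation, can improve this exponent.
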